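# Nonconvex Robust Tensor Regression under Arbitrary Independent Noise: A Global Theory for Self-Decomposable Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded losses, such as the correntropy and Tukey losses, are popular in robust regression, but guarantees for their stationary points hold only near the true parameter or need conditions on the noise. This paper removes both restrictions by fitting an intercept that is slightly randomized. We estimate a $d\times d\times d_3$ tensor of tubal rank $r$ with a smooth bounded loss and a concave spectral penalty. The noise is independent of the predictors and otherwise arbitrary. The design is sub-exponential and well conditioned, and its projections are self-decomposable, as they are for independent Gaussian, Laplace, logistic or gamma entries. For $n\gtrsim rdd_3$ and a suitable penalty level, every stationary point whose objective value beats the trivial value by a fixed margin has error $O(\sigma\sqrt{rdd_3/n})$, where $\sigma$ is the scale of the loss. The constants depend on neither the noise law nor the size of the signal. A rank-capped thresholding algorithm converges linearly to this accuracy without a good initial value. For Gaussian designs and mildly concave penalties, that stationary point is unique and globally optimal. Finally, we prove that self-decomposability is necessary and sufficient for the population risk to be monotone on all rays from the truth under all noise laws.

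## 1 Introduction

Tensor-valued predictors arise in imaging and many other fields, and low tubal rank (Kilmer and Martin, 2011) is a useful model for their coefficients. When the responses contain outliers, a bounded loss is attractive because it ignores very large residuals. Such a loss is necessarily nonconvex, and so are the penalties that reduce the bias of the tubal nuclear norm (t-TNN).

Song et al. (2026) studied the resulting program. They showed that a reweighted thresholding algorithm converges to a stationary point, and that stationary points inside a ball around the true coefficient are accurate. Their discussion suggests that all stationary points should be consistent. However, nothing places the limit of the algorithm inside that ball. Moreover, their result for the correntropy loss assumes sub-Gaussian noise, while their experiments use Student and Pareto noise.

A global statement is false without some change to the program. Take a Gaussian design, the loss $1-e^{-x^2}$, and noise equal to $\pm1$ with equal probabilities. If the prediction error has variance $s^2$, the population risk is
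$$1-(1+2s^2)^{-1/2}e^{-1/(1+2s^2)} .$$
This decreases for $s^2<1/2$. The true coefficient is thus a strict local maximum, although the noise is bounded, centered and symmetric.

The missing ingredient is the intercept. Once it is optimized, the risk measures how concentrated the residuals are, and adding an independent variable never makes a law more concentrated. For a large class of designs, moving away from the truth along a ray does exactly that. We turn this observation into a finite-sample theory that is uniform over all noise laws.

### 1.1 Contributions

Throughout, the noise is independent of the predictors, and the loss is smooth and bounded with an integrable well. Items (i)–(iii) use the randomized intercept of Section 2.1 and a sub-exponential, well-conditioned design with self-decomposable projections.

(i) We bound the error of every stationary point below a fixed level of the objective, wherever it lies (Theorem 2). There is no local ball, no side constraint and no condition on the noise law. Any finite concavity of the penalty is allowed if the penalty level is raised accordingly. A small fraction of the responses may also be adversarial.

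(ii) We give a rank-capped algorithm that converges linearly to statistical accuracy from every initial value within the cap (Theorem 1). It needs neither the location nor the scale of the noise.

(iii) For Gaussian designs and mildly concave penalties, the stationary point in (i) is unique and globally optimal (Theorem 3). As a result, a generalized S-estimator has no stationary point other than its global minimizer once $n$ exceeds a constant multiple of the dimension (Corollary 1).

(iv) We identify the designs for which the population risk is monotone on rays under every noise law (Theorem 4). For an ordinary or slightly randomized intercept, they are exactly those with self-decomposable projections. For other designs with independent entries, (i) survives after a check on single entries.

(v) For the ordinary intercept we prove a weaker result on the same designs: below the same level, there are no spurious local minima at any fixed resolution (Theorem 5).

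### 1.2 Related works

*1) Tensor regression.* Roy and Michailidis (2022) analyzed least squares with t-TNN. Song et al. (2026) extended the local theory of Loh and Wainwright (2015) and Loh (2017) to tubal rank. Our counting of singular values adapts arguments for sparse local solutions (Zhang and Zhang, 2012). The enlarged rank cap in our algorithm follows Jain et al. (2014) and Liu and Barber (2020).

*2) Nonconvex landscapes.* The closest result is that of Mei et al. (2018), who proved that bounded losses have a benign landscape on a fixed ball. They assume symmetric noise and a sign condition on the expected score, and their constants depend on the radius and on the noise law. Their designs may be any nondegenerate sub-Gaussian ones, so the two design classes are not nested. Montanari and Saeed (2026) studied trivialization when $n$ is proportional to the dimension, including Tukey regression on a bounded set under a condition on the noise. To our knowledge, no earlier landscape result for bounded losses covers all noise laws.

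*3) Robust estimation.* It is classical that an intercept protects slope estimates against asymmetric noise (Carroll and Welsh, 1988). Optimizing it exactly is a standard computational device (Rousseeuw and Van Driessen, 2006). Our criterion borrows its quadratic term from the minimum distance method (Scott, 2001). It contains minimum error entropy (Erdogmus and Principe, 2002), whose global minimizers were studied by Fan et al. (2016), and it leads to the generalized S-estimators of Croux et al. (1994). Our converse uses the convolution criterion for comparing location experiments (Boll, 1955; Lehmann, 1988).

Good rates under very weak noise conditions are already known for other procedures (d'Orsi et al., 2021; Shen et al., 2023; Compton and Schramm, 2026). What is new here is the global behavior of the nonconvex objective.

### 1.3 Organization and notation

Section 2 gives the model and assumptions, Section 3 the algorithm, and Section 4 the statistical results. Section 5 discusses limitations. All proofs are in the appendices.

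For $\mathcal A\in\mathbb R^{d\times d\times d_3}$, let $\tilde{\mathcal A}^{(j)}$ be the frontal slices of its unnormalized Fourier transform along the third mode, and let $s_{ij}(\mathcal A)$ be their singular values. Then
$$\langle\mathcal A,\mathcal B\rangle=d_3^{-1}\sum_j\operatorname{Re}\operatorname{tr}\big(\tilde{\mathcal A}^{(j)*}\tilde{\mathcal B}^{(j)}\big).$$
The tubal rank is the largest rank of a slice, and $\operatorname{rank}_a$ is the average rank of the slices. Decompositions of conjugate slices are always chosen conjugate, so that all tensors are real. We put
$$\|\mathcal A\|_{(k)}=\sup\{\langle\mathcal A,\mathcal V\rangle:\operatorname{rank}_a\mathcal V\le k,\ \|\mathcal V\|_F\le1\},\qquad \delta_k=\sqrt{kdd_3/n}.$$
The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the quantities $K,T,M,\theta$ introduced below.

## 2 Model and assumptions

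### 2.1 Model

Let $(\mathcal X_i,\epsilon_i)$, $i\le n$, be independent copies of $(\mathcal X,\epsilon)$, where $\epsilon$ is independent of $\mathcal X$ and has an arbitrary law. Let
$$y_i=\langle\mathcal X_i,\mathcal B^0\rangle+\epsilon_i,$$
where $\mathcal B^0$ has tubal rank at most $r$, with $1\le r\le d$. An adversary who sees the data may then replace up to $pn$ responses. We write $\zeta=p\log(e/p)$, with $\zeta=0$ when $p=0$.

The loss is $l_\sigma(x)=\sigma^2\{1-K(x/\sigma)\}$. Fix $T\ge0$. For a random variable $Z$, define $v_Z(a)=\mathbb EK(Z-a)$ and
$$\Theta(Z)=\sup_{w\in\mathscr W}\Big\{\int wv_Z-\frac T2\int w^2\Big\}\in[0,1],\qquad \mathscr W=\Big\{w\in L^2(\mathbb R):w\ge0,\ \int w\le1\Big\}.\tag{1}$$
Let $e_i=y_i-\langle\mathcal X_i,\mathcal B\rangle$, and let $\Theta_{n,\sigma}(\mathcal B)$ be the value of $\Theta$ at the empirical law of the $e_i/\sigma$. We minimize
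$$F(\mathcal B)=L_{n,\sigma}(\mathcal B)+\rho_\lambda(\mathcal B),\qquad L_{n,\sigma}=\sigma^2(1-\Theta_{n,\sigma}),\qquad\rho_\lambda(\mathcal B)=\frac1{d_3}\sum_{i,j}\rho_\lambda(s_{ij}(\mathcal B)).\tag{2}$$

**Remark 1.** For $T=0$ we have $L_{n,\sigma}(\mathcal B)=\min_an^{-1}\sum_il_\sigma(e_i-a)$, the usual loss with an intercept. For $T>0$ the intercept is spread according to $w$. This changes $\Theta$ by at most $C_KT^{2/3}$, as one sees by taking $w$ uniform on an interval of length $T^{1/3}$ around a mode of $v_Z$. Any fixed $T>0$ is allowed in Theorems 1–3.

For $T>0$, the maximizer in (1) is $w_Z=(v_Z-\nu)_+/T$, where $\nu\ge0$ is the smallest number for which $\int w_Z\le1$. Write $K_w(z)=\int w(a)K(z-a)\,da$. If $\hat w$ is the maximizer for the empirical law, then
$$L'_{n,\sigma}(\mathcal B)=\frac\sigma n\sum_iK'_{\hat w}(e_i/\sigma)\,\mathcal X_i.\tag{3}$$
These facts are verified in Appendix A.

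### 2.2 Assumption on nonconvex regularizer

**Assumption 1.** On $[0,\infty)$, the function $\rho_\lambda$ is continuously differentiable, concave and nondecreasing, with $\rho_\lambda(0)=0$ and $\rho'_\lambda(0)=\lambda$. For some $\mu\ge0$, the function $\rho_\lambda(x)+\mu x^2/2$ is convex.

This covers t-TNN and the six penalties of Song et al. (2026), including SCAD and MCP, once the slope at zero is called $\lambda$.

Let $\tilde{\mathcal B}^{(j)}=U_j\operatorname{diag}(s_{ij})V_j^*$ be compact singular value decompositions. The subgradients $\mathcal G$ of $\rho_\lambda$ at $\mathcal B$ are given by (Lewis, 1995)
$$\tilde{\mathcal G}^{(j)}=U_j\operatorname{diag}\{\rho'_\lambda(s_{ij})\}V_j^*+R_j,\qquad U_j^*R_j=0,\quad R_jV_j=0,\quad\|R_j\|_{\rm op}\le\lambda.\tag{4}$$
We call $\mathcal B$ *stationary* if $-L'_{n,\sigma}(\mathcal B)$ is such a subgradient. Every local minimizer is stationary.

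### 2.3 Assumptions on loss and design

**Assumption 2.** We have $0\le K\le K(0)=1$, the derivative $K''$ exists and is Lipschitz, and $K,K',K'',K'''$ are integrable.

Examples are correntropy, $K(x)=e^{-x^2}$, and Tukey's biweight, $K(x)=(1-x^2)_+^3$. The loss may be asymmetric and may have several wells. We fix $b>0$ such that $K\ge1/2$ on $[-2b,2b]$.

**Assumption 3.** We have $\mathbb E\mathcal X=0$. Whenever $\|\mathcal V\|_F=1$, we have $\mathbb E\langle\mathcal X,\mathcal V\rangle^2\ge M^{-2}$ and $\mathbb E\exp(|\langle\mathcal X,\mathcal V\rangle|/M)\le2$.

Centering costs nothing, because $\Theta$ is invariant under translations.

**Assumption 4.** Every projection $W=\langle\mathcal X,\mathcal V\rangle$ is *self-decomposable*. That is, for each $t\in(0,1)$ there is a variable $V_t$, independent of $W$, such that $tW+V_t$ has the law of $W$.

**Remark 2.** Self-decomposable laws form Lévy's class $L$. It contains the Gaussian, Laplace, logistic and gamma laws, and it is closed under independent linear combinations (Sato, 1999; Steutel and van Harn, 2004). Hence Assumption 4 holds for any linear image of independent entries of these types. The only sub-Gaussian designs that satisfy it are Gaussian, so Theorem 2 also treats general independent entries.

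## 3 Unified framework of estimation algorithm

### 3.1 Estimation algorithm

We modify the reweighted thresholding step of Song et al. (2026) in three ways. We use the gradient (3), read the scale from the residuals, and cap the tubal rank.

**Algorithm 1.** The inputs are $\alpha\in(0,1)$, a step size $\eta$, a rank cap $\bar r$, a number $\Lambda\ge0$, and a tensor $\mathcal B_0$ of tubal rank at most $\bar r$. For $t=0,1,\dots$:

1. Find the half-length $q_t$ of the shortest interval containing at least $\alpha n/2$ residuals of $\mathcal B_t$. If $q_t=0$, keep $\mathcal B_t$ from then on.
2. Set $\sigma_t=q_t/b$, $\lambda_t=\Lambda\sigma_t\sqrt{dd_3/n}$ and $\mathcal Z_t=\mathcal B_t-\eta L'_{n,\sigma_t}(\mathcal B_t)$.
3. Obtain $\mathcal B_{t+1}$ from $\mathcal Z_t$ by replacing $s_{ij}(\mathcal Z_t)$ with $\{s_{ij}(\mathcal Z_t)-\eta\rho'_{\lambda_t}(s_{ij}(\mathcal B_t))\}_+$ for $i\le\bar r$, and with zero for $i>\bar r$.

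Finding $\hat w$ is a one-dimensional problem. In Section 4.3 it has a closed form.

### 3.2 Convergence results

**Theorem 1 (Global linear convergence).** *Let Assumptions 1–4 hold and let $T>0$. Suppose that $\mathbb P(|\epsilon-a_0|\le\varsigma)\ge\alpha$ for some unknown $a_0$ and $\varsigma\ge0$. There are constants $c,C$, depending only on $K,T,M,\alpha,\Lambda$, with the following property. If $0<\eta\le c$, $\bar r\ge Cr/\eta^2$, $n\ge C\bar rdd_3$ and $p\le c$, then with probability at least $1-Ce^{-rdd_3}$, for all admissible $\mathcal B_0$ and all $t$,*
$$\|\mathcal B_t-\mathcal B^0\|_F\le(1-c\eta)^t\|\mathcal B_0-\mathcal B^0\|_F+C\varsigma\Big(\sqrt{\bar rdd_3/n}+\zeta\Big).$$

**Remark 3.** Every noise law satisfies the hypothesis with a finite $\varsigma$. With a constant step size one can take $\bar r\asymp r$. If the noise has an atom of mass $\alpha$, then $\varsigma=0$ and the iterates converge to $\mathcal B^0$ exactly.

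## 4 General statistical properties and specific examples

### 4.1 General results

A bounded loss is nearly flat where almost no observation is fitted. For the unpenalized Tukey loss, any $\mathcal B$ whose residuals are pairwise more than $2\sigma$ apart is stationary. Some requirement on the fit is therefore unavoidable. Fix any $\theta\in(0,1)$ and put
$$\mathscr S_\sigma=\{F\le(1-\theta)\sigma^2\}\ \subset\ \mathscr B_\sigma=\{\Theta_{n,\sigma}\ge\theta,\ \rho_\lambda\le\sigma^2\}.$$
If $\rho'_\lambda\ge\lambda/2$ everywhere, as for t-TNN, we drop the condition $\rho_\lambda\le\sigma^2$ from $\mathscr B_\sigma$. Membership in either set can be checked from the data, and a descent method never leaves $\mathscr S_\sigma$.

**Theorem 2 (All stationary points).** *Let Assumptions 1–4 hold, with $T>0$, $n\ge Crdd_3$ and $p\le c$. With probability at least $1-Ce^{-rdd_3}$, the following holds for all $\sigma>0$ and all penalties with*
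$$\lambda\ge C(1+\mu)\,\sigma\sqrt{dd_3/n}.\tag{5}$$
*Every stationary point $\hat{\mathcal B}\in\mathscr B_\sigma$ satisfies*
$$\|\hat{\mathcal B}-\mathcal B^0\|_F\le C(\lambda\sqrt r+\sigma\zeta).$$
*If $r=d$, the penalty may be omitted, and $\lambda\sqrt r$ is then replaced by $\sigma\sqrt{d^2d_3/n}$.*

*Suppose that, instead of Assumption 4, the entries of $\mathcal X$ are independent. Then the same conclusions hold for every stationary $\hat{\mathcal B}\in\mathscr B_\sigma$ at which no change of a single entry raises $\Theta_{n,\sigma}$ by more than $c$.*

**Remark 4.** For bounded $\mu$, $p=0$ and the smallest $\lambda$ in (5), the error is $O(\sigma\sqrt{rdd_3/n})$. This is the minimax order for Gaussian noise of level $\sigma$, since the parameter set contains a linear space of dimension $rdd_3$.

**Remark 5.** The sets above contain the truth under natural conditions. Take $\alpha,\varsigma$ as in Theorem 1, $\sigma\ge\varsigma/b$, and $\theta=\theta_\alpha/2$ with $\theta_\alpha$ from Lemma A.1. Lemmas A.1 and B.1 then give $\mathcal B^0\in\mathscr S_\sigma$ whenever $\rho_\lambda(\mathcal B^0)\le\theta\sigma^2$. For MCP, $\rho_\lambda(\mathcal B^0)\le r\lambda^2/(2\mu)$ however large the signal is.

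**Theorem 3 (Uniqueness and global optimality).** *In the setting of Theorem 2, suppose that $\mathcal X$ is Gaussian, $\mu\le c$ and $\lambda\sqrt r\le c\sigma$. The unpenalized case $r=d$ is included. With probability at least $1-Ce^{-rdd_3}$, for all such $\sigma$ and penalties, $\mathscr B_\sigma$ contains at most one stationary point. If $\mathscr S_\sigma$ is nonempty, then it is compact, and this stationary point exists and is the unique global minimizer of $F$.*

Thus any descent method that starts in $\mathscr S_\sigma$, and whose accumulation points are stationary, converges to the global minimizer.

The next result explains Assumption 4. Let $L(\mathcal B)=1-\Theta(\epsilon-\langle\mathcal X,\mathcal B-\mathcal B^0\rangle)$ be the population risk at $\sigma=1$.

**Theorem 4 (Characterization of designs).** *Fix $K$ as in Assumption 2 and $0\le T<\int K$. Let $\mathcal X$ be centered with finite second moments. The following are equivalent:*

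1. *For every noise law, $L$ is nondecreasing on every ray issuing from $\mathcal B^0$.*
2. *Assumption 4 holds.*

*Suppose further that the entries of $\mathcal X$ are independent, and that one of them has an atomless law that is not self-decomposable. Then, for some bounded noise, $L$ has a local minimizer that is separated from $\mathcal B^0$ by a barrier of positive height.*

### 4.2 Robust tensor regression with an ordinary intercept

For $T=0$ the risk need not grow quadratically. Take Tukey's loss, noise uniform on $[-3,3]$ and a Gaussian design. The excess risk is then at most $\mathbb P(|\langle\mathcal X,\mathcal B-\mathcal B^0\rangle|>2)$, which vanishes faster than any power of the error. We therefore prove a result at a fixed resolution.

**Theorem 5.** *Let Assumptions 1–4 hold, let $T=0$, and fix $\gamma\in(0,1)$. Suppose that $n\ge Crdd_3$, $p\le c$, $\lambda\sqrt r\le c\sigma$ and (5) hold, with constants that also depend on $\gamma$. With probability at least $1-Ce^{-rdd_3}$, every $\hat{\mathcal B}\in\mathscr B_\sigma$ that minimizes $F$ over the ball of radius $\gamma\sigma$ around itself satisfies $\|\hat{\mathcal B}-\mathcal B^0\|_F\le\gamma\sigma$.*

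**Remark 6.** For Gaussian designs the mechanism is the heat equation, as in scale-space theory (Babaud et al., 1986). With $g\sim N(0,1)$, the function $u(a,t)=\mathbb EK(\epsilon-a-\sqrt t\,g)$ satisfies $u_t=u_{aa}/2$. By the strong maximum principle and analyticity in $a$, it has no local maximum with $t>0$. Hence every joint local minimizer of the population risk in the intercept and $\mathcal B$ has $\mathcal B=\mathcal B^0$.

### 4.3 Correntropy and generalized S-estimation

Take $K(x)=e^{-x^2}$ and $T=\sqrt\pi$. Then $w_Z=v_Z/T$, and
$$\Theta_{n,\sigma}(\mathcal B)=\frac{2^{-3/2}}{n^2}\sum_{i,j}e^{-(e_i-e_j)^2/(2\sigma^2)},$$
which is the minimum error entropy criterion. For $\beta\in(0,1)$, the associated generalized S-estimator minimizes
$$S_n(\mathcal B)=\inf\Big\{\sigma>0:\ \frac1{n^2}\sum_{i,j}e^{-(e_i-e_j)^2/(2\sigma^2)}\ge\beta\Big\}.$$
Such estimators are usually computed from many random starts.

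**Corollary 1.** *Let $\mathcal X$ be Gaussian and satisfy Assumption 3. Suppose that $n\ge Cd^2d_3$ and $p\le c$, with constants depending only on $M$ and $\beta$. For every noise law, with probability at least $1-Ce^{-d^2d_3}$, the function $S_n$ has a unique global minimizer $\hat{\mathcal B}$ and a nonzero gradient at every other point. Moreover,*
$$\|\hat{\mathcal B}-\mathcal B^0\|_F\le C\,S_n(\mathcal B^0)\big(\sqrt{d^2d_3/n}+\zeta\big).$$

The case $d=1$ is ordinary linear regression with $d_3$ covariates.

## 5 Discussion

With a suitably fitted intercept, a condition on the design can replace the usual conditions on the noise, and the resulting theory is global. Several limitations remain. Independence of noise and predictors is essential to the argument, so conditional heteroscedasticity and contaminated predictors are not covered. We have not optimized the constants, which deteriorate as $T$ or $\theta$ tends to zero. For the ordinary intercept we obtain no rate. Theorem 4 does not treat $T\ge\int K$, and it characterizes monotonicity on rays. It yields actual spurious minima only for designs with independent entries.

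## Appendix A. Population results

Let $T>0$. For $w\in\mathscr W$ and $\nu\ge0$, pointwise maximization gives
$$\int wv-\frac T2\int w^2\le\nu+\frac1{2T}\int(v-\nu)_+^2.\tag{6}$$
Equality holds for the pair $(w_Z,\nu)$ of Section 2.1. So $w_Z$ is the maximizer, and $\Theta$ is the minimum of the right side over $\nu\ge0$.

The function $w_Z$ is also the $L^2$ projection of $v_Z/T$ onto the closed convex set $\mathscr W$, and
$$\Theta=\frac{\|v\|_2^2}{2T}-\frac T2\operatorname{dist}(v/T,\mathscr W)^2 .$$
Hence $\Theta$ is differentiable in $v\in L^2$ with gradient $w$, which gives (3). Moreover,
$$|\Theta(Z)-\Theta(Z')|\le\|v_Z-v_{Z'}\|_\infty,\qquad\|w_Z-w_{Z'}\|_2\le T^{-1}\|v_Z-v_{Z'}\|_2.\tag{7}$$
The first inequality also holds for $T=0$.

Below, $V^\circ$ denotes the difference of two independent copies of $V$.

**Lemma A.1.** *Let Assumption 2 hold, and let $Z$ and $V$ be independent.*

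(a) *For $T\ge0$, we have $\Theta(Z+V)\le\Theta(Z)$.*

(b) *If $T>0$ and $\Theta(Z+V)\ge\theta$, then $\Theta(Z)-\Theta(Z+V)\ge c\,\mathbb E\min\{(V^\circ)^2,1\}$.*

(c) *If $T>0$ and $\Theta(Z)\ge\theta$, then $-\mathbb EK''_{w_Z}(Z)\ge c$.*

(d) *If $T>0$ and $\mathbb P(|Z-z|\le b)\ge\alpha/2$ for some $z$, then $\Theta(Z)\ge\theta_\alpha:=\min\{\alpha/8,\ b\alpha^2/(16T)\}$.*

*Proof.* For $w\in\mathscr W$, put $\bar w=\mathbb Ew(\cdot+V)\in\mathscr W$. Then
$$\int wv_{Z+V}=\int\bar wv_Z,\qquad\|w\|_2^2-\|\bar w\|_2^2=\tfrac12\mathbb E\|w-w(\cdot+V^\circ)\|_2^2.\tag{8}$$
This proves (a).

Now let $w$ be the maximizer for any law with $\Theta\ge\theta$. We claim that
$$\|w-w(\cdot+t)\|_2\ge c\min(|t|,1)\quad\text{for all }t.\tag{9}$$
Since $\int wv\ge\theta$, some $z$ has $K_w(z)\ge\theta$. Choose $A$ such that $K\le\theta/2$ outside $[-A,A]$. Then $I=[z-A,z+A]$ has $w$-mass at least $\theta/2$.

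For $t\ne0$, let $q=\lceil2A/|t|\rceil$. The intervals $I+jqt$, $1\le j\le\lceil4/\theta\rceil$, have disjoint interiors, so one of them has mass at most $\theta/4$. For that $j$, the triangle and Cauchy–Schwarz inequalities give
$$jq\,\|w-w(\cdot+t)\|_2\ge\|w-w(\cdot+jqt)\|_2\ge\frac{\theta}{4\sqrt{2A}}.$$
This proves (9). Part (b) follows from (8) and (9) with $w=w_{Z+V}$.

For (c), inequality (9) gives $\|w_Z'\|_2\ge c$. Since $Tw_Z'=v_Z'1\{v_Z>\nu\}$ almost everywhere,
$$-\mathbb EK''_{w_Z}(Z)=-\int w_Zv_Z''=\int w_Z'v_Z'=T\|w_Z'\|_2^2 .$$

For (d), note that $v_Z\ge\alpha/4$ on $[z-b,z+b]$. In (1), take $w$ equal to $\min\{\alpha/(4T),1/(2b)\}$ on this interval and zero elsewhere. ∎

**Lemma A.2.** *Let Assumptions 2 and 3 hold and let $T>0$. Put $W=\langle\mathcal X,\mathcal D\rangle$ and $Z=\epsilon-W$, and suppose that $\Theta(Z)\ge\theta$. Under Assumption 4, we have $\|\mathcal D\|_F\le C$ and*
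$$\mathbb E[K'_{w_Z}(Z)W]\ge c\|\mathcal D\|_F^2.\tag{10}$$
*There is a constant $c_*>0$ such that (10) also holds if the entries $X_j$ of $\mathcal X$ are independent and $\Theta(Z+D_jX_j)\le\Theta(Z)+c_*$ for every entry $j$.*

*Proof.* Let $\phi(t)=\Theta(\epsilon-tW)$. The left side of (10) equals $-\phi'(1)$. Put $g(u)=|\mathbb Ee^{iuW}|^2=\mathbb E\cos(uW^\circ)$. Assumption 4 gives $g(u)=g(tu)\,\mathbb E\cos(uV_t^\circ)$. Hence, for $0<u\le1$,
$$2\,\mathbb E\min\{(V_t^\circ)^2,1\}\ge1-\mathbb E\cos(uV_t^\circ)\ge g(tu)-g(u).$$
By Lemma A.1(b), $\phi(t)-\phi(1)\ge c\{g(tu)-g(u)\}$. Divide by $1-t$ and let $t\uparrow1$ to obtain
$$-\phi'(1)\ge c\,\mathbb E[uW^\circ\sin(uW^\circ)]\ge c\{u^2\mathbb E(W^\circ)^2-u^4\mathbb E(W^\circ)^4/6\}.$$
Take $u=\min(1,c'/\|\mathcal D\|_F)$ with $c'$ small. Assumption 3 then gives $-\phi'(1)\ge c\min(\|\mathcal D\|_F^2,1)$.

Since $\phi(t)\ge\theta$ for $0<t\le1$, the same bound applies to $t\mathcal D$:
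$$-t\phi'(t)\ge c\min(t^2\|\mathcal D\|_F^2,1).$$
If $\|\mathcal D\|_F>1$, integrating $-\phi'$ over $[1/\|\mathcal D\|_F,1]$ gives $c\log\|\mathcal D\|_F\le1$. Thus $\|\mathcal D\|_F\le C$, and (10) follows.

Now suppose that the entries are independent. The variable $Z_j=Z+D_jX_j$ is independent of $X_j$. Lemma A.1(b) and the Paley–Zygmund inequality give $\min(D_j^2,1)\le Cc_*$. Write $w=w_Z$. Since $K''_w$ is Lipschitz and $\mathbb EX_j=0$, a Taylor expansion at $Z_j$ gives
$$\mathbb E[K'_w(Z)D_jX_j]=-\mathbb EK''_w(Z)\,D_j^2\,\mathbb EX_j^2+O(|D_j|^3).$$
Sum over $j$, use Lemma A.1(c), and take $c_*$ small. ∎

**Proof of Theorem 4.** Statement 2 implies statement 1 by Lemma A.1(a). For the converse, fix a projection $W$ and $t\in(0,1)$. Assume that $s\mapsto\Theta(\epsilon-sW)$ is nonincreasing on $(0,\infty)$ for every bounded noise.

*Step 1: removing the kernel.* Let $m=\int K$. For bounded integrable $f\ge0$, put $f_s(x)=\mathbb Ef(x+sW)$ and
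$$\Xi(f)=\sup\Big\{m\int wf-\frac T2\int w^2:\ w\in L^2,\ w\ge0,\ \int w\le\int f\Big\}.$$
Let $\epsilon$ have a density $f\in C_c(\mathbb R)$, and let $Z=N(\epsilon-sW)$. As $N\to\infty$, we have $Nv_Z(Nx)\to mf_s(x)$ uniformly in $x$. Changing variables in (1) gives $N\Theta(Z)\to\Xi(f_s)$. Since $\Xi$ is homogeneous of degree two,
$$\Xi(f_1)\le\Xi(f_t)\quad\text{for all nonnegative }f\in C_c(\mathbb R).\tag{11}$$

*Step 2: comparing maxima.* We show that
$$\|h_1\|_\infty\le\|h_t\|_\infty\quad\text{for all nonnegative }h\in C_c(\mathbb R).\tag{12}$$
For $T=0$ this is (11). Let $T>0$ and $h\ne0$. As in (6),
$$\Xi(f)=\min_{\nu\ge0}\Big\{\nu\int f+\frac1{2T}\int(mf-\nu)_+^2\Big\}.$$
Fix a smooth compactly supported density $q$ with $q(0)=0$. Because $T<m$, the function $\chi(\nu)=\nu+(2T)^{-1}\int(mq-\nu)_+^2$ has a unique minimizer $\nu_0$, and $\nu_0>0$. Scale $h$ so that $m\|h_t\|_\infty=\nu_0$, and take $f=q(\cdot/N)+h$.

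Since $W$ is centered with finite variance, $\|f_s-q(\cdot/N)-h_s\|_1=O(1/N)$. Also, for $x,y,\nu\ge0$,
$$0\le(x+y-\nu)_+^2-(x-\nu)_+^2-(y-\nu)_+^2\le2xy,$$
and $\int q(x/N)h_s(x)\,dx\to0$ by dominated convergence. Therefore
$$\Xi(f_s)=\min_{\nu\ge0}\{N\chi(\nu)+R_s(\nu)\}+o(1)=N\chi(\nu_0)+R_s(\nu_0)+o(1),$$
where $R_s(\nu)=\nu\int h+(2T)^{-1}\int(mh_s-\nu)_+^2$ is continuous and nonnegative. By (11), $R_1(\nu_0)\le R_t(\nu_0)=\nu_0\int h$. Hence $mh_1\le\nu_0$ everywhere, which is (12).

*Step 3: separation.* Let $\mathscr M$ consist of the nonnegative measures dominated by $\operatorname{law}(tW)*\tau$ for some subprobability measure $\tau$. This set is convex and weak-* compact in the dual of $C_0(\mathbb R)$. If it does not contain $\operatorname{law}(W)$, then some $h\in C_c(\mathbb R)$ satisfies
$$\mathbb Eh_+(W)\ge\mathbb Eh(W)>\sup_{\pi\in\mathscr M}\int h\,d\pi=\sup_x\mathbb Eh_+(x+tW).$$
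This contradicts (12). So $\operatorname{law}(W)\le\operatorname{law}(tW)*\tau$ for some $\tau$, and comparing total masses gives equality. Thus $W$ is self-decomposable.

*Step 4: a spurious minimum.* Let $X_1$ be the exceptional entry, and put $\phi(s)=\Theta(\epsilon-sX_1)$. By Steps 1–3, some bounded noise has $\phi(s_1)<\phi(s_2)$ with $0<s_1<s_2$. The function $\phi$ is continuous, and it tends to zero at infinity because $X_1$ has no atoms. Its maximum on $[s_1,\infty)$ is therefore attained at some $s_*>s_1$.

By Lemma A.1(a), $\Theta(\epsilon-\langle\mathcal X,\mathcal D\rangle)\le\phi(D_1)$. So the error tensor whose only nonzero entry is $D_1=s_*$ minimizes the risk on the half-space $\{D_1\ge s_1\}$. On the boundary of that half-space the risk is larger by at least $\phi(s_*)-\phi(s_1)>0$. ∎

## Appendix B. Uniform bounds

**Lemma B.1.** *Under Assumption 3 there is an event $\mathscr E$, of probability at least $1-Ce^{-rdd_3}$, on which the following holds. Let $k\ge r$ be an integer with $\delta_k\le c$. Let $\mathcal D$ and $\mathcal V$ have average rank at most $k$, with $\|\mathcal V\|_F\le1$. Let $e_i$ be the observed residuals of $\mathcal B^0+\mathcal D$, and put $e=\epsilon-\langle\mathcal X,\mathcal D\rangle$, $\xi_i=\langle\mathcal X_i,\mathcal V\rangle$ and $\xi=\langle\mathcal X,\mathcal V\rangle$. Let $\psi$ be absolutely continuous, with $\psi(\infty)=0$ and $\|\psi'\|_1\le1$. Then*
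$$\sup_t\Big|\frac1n\sum_i1\{e_i\le t\}-\mathbb P(e\le t)\Big|\le C\delta_k+p,\tag{13}$$
$$\Big|\frac1n\sum_i\psi(e_i)\xi_i-\mathbb E\psi(e)\xi\Big|\le C(\delta_k+\zeta),\qquad\frac1n\sum_i|\xi_i|\le C,\tag{14}$$
$$\Big|\frac1n\sum_i\psi(e_i)(\xi_i^2\wedge H)-\mathbb E\psi(e)(\xi^2\wedge H)\Big|\le CH(\delta_k+p)\quad\text{for all }H>0.\tag{15}$$
*The last bound also holds for $\psi\equiv1$.*

*Proof.* Write $m=kdd_3$ and $\delta=\delta_k$. Let $\mathbb P_n$ be the empirical law of the uncontaminated pairs $(\mathcal X_i,\epsilon_i)$. There are at most $4^{kd_3}$ lists of slice ranks with average at most $k$.

*Step 1: sets.* Consider the sets $\{e\le t,\ \xi>s\}$. Fix the slice ranks of $\mathcal D$ and $\mathcal V$, and factor their slices. Membership is then decided by two polynomials of degree two in at most $8m+2$ real parameters. By Warren (1968), $N\ge l$ such polynomials in $l$ variables have at most $(CN/l)^l$ sign patterns. Hence the whole class has VC dimension at most $Cm$.

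We use the relative approximation theorem (Li et al., 2001; Har-Peled and Sharir, 2011). Consider a class of VC dimension $v$, and let $q\le1/2$ and $u<1$. If $n\ge C\{v\log(1/q)+x\}/(u^2q)$, then with probability at least $1-e^{-x}$ every set $A$ in the class satisfies $|\mathbb P_nA-\mathbb PA|\le u\max(\mathbb PA,q)$.

Apply this with $q=e^{-j}$, $x=jm$ and $u=C\delta\sqrt{je^j}$, for $1\le j\le\lceil\log(1/\delta)\rceil$. For each $A$, choose $j$ with $e^{-j}\le\max(\mathbb PA,\delta)\le e^{1-j}$. With probability at least $1-Ce^{-m}$ we obtain
$$|\mathbb P_nA-\mathbb PA|\le C\delta\max(\mathbb PA,\delta)^{1/3}\quad\text{for all }A.\tag{16}$$

*Step 2: partial sums.* For fixed slice ranks, the tensors of norm at most one have a $1/4$-net of size $e^{Cm}$. To build it, cover the singular vectors in operator norm and the singular values in Euclidean norm, as in Candès and Plan (2011). A difference of two such tensors splits into two orthogonal tensors obeying the same rank bounds. So the union $\mathscr N$ of the nets satisfies $\|\mathcal A\|_{(k)}\le2\max_{\mathcal U\in\mathscr N}\langle\mathcal A,\mathcal U\rangle$.

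For $\mathcal U\in\mathscr N$ and an index set $I$, we have $\mathbb E\exp(\sum_{i\in I}|\langle\mathcal X_i,\mathcal U\rangle|/M)\le2^{|I|}$. Take a union bound over $\mathcal U$ and $I$, and apply the net inequality to $\sum_{i\in I}\pm\mathcal X_i$. With probability at least $1-Ce^{-m}$,
$$\frac1n\sum_{i\in I}|\xi_i|\le C\{q\log(e/q)+\delta^2\}\quad\text{whenever }|I|\le qn\text{ and }q\le1.\tag{17}$$
Let $\mathscr E$ be the event that (16) and (17) hold for all admissible $k$.

*Step 3: conclusion.* First let $p=0$. Inequality (13) follows from (16), and the second part of (14) follows from (17). Since $\psi(e)=-\int\psi'(t)1\{e\le t\}\,dt$, it suffices to prove the other bounds with indicators in place of $\psi$. Integrating (16) over the levels of $\xi$ and $-\xi$ gives (15).

For (14), clip $\xi$ at $\pm H$, where $H=2M\log(2/\delta)$. The clipped part deviates by at most
$$C\delta\int_0^H\max(2e^{-s/M},\delta)^{1/3}\,ds\le C\delta.$$
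The excess has expectation at most $C\delta^2$. By (16), at most $C\delta^{4/3}n$ indices have $|\xi_i|>H$, so (17) bounds the empirical excess by $C\delta$.

Replacing $pn$ responses adds at most $p$ to (13) and $2Hp$ to (15). By (17), it adds at most $C(\zeta+\delta^2)$ to (14). ∎

The norm $\|\psi'\|_1$ does not change when the argument of $\psi$ is rescaled. This is why the results hold for all $\sigma$ and at all distances from $\mathcal B^0$.

**Lemma B.2.** *Let Assumptions 2–4 hold, let $T>0$, and work on $\mathscr E$. Suppose that $\mathcal D=\mathcal B-\mathcal B^0$ has average rank at most $k$, where $k\ge r$ and $\delta_k+\zeta\le c$. Suppose also that $\Theta_{n,\sigma}(\mathcal B)\ge\theta$. Then $\|\mathcal D\|_F\le C\sigma$. Moreover, $L'_{n,\sigma}(\mathcal B)=\mathcal H+\mathcal R$, where for a constant $\kappa>0$,*
$$\langle\mathcal H,\mathcal D\rangle\ge\kappa\|\mathcal D\|_F^2,\qquad\|\mathcal H\|_F\le C\|\mathcal D\|_F,\qquad\|\mathcal R\|_{(k)}\le C\sigma(\delta_k+\zeta).\tag{18}$$
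*The decomposition (18) also holds in the independent-entry setting of Theorem 2.*

*Proof.* By rescaling, take $\sigma=1$. Let $\hat v,\hat w$ belong to the empirical law of the residuals, and let $v,w$ belong to $e$. By (13), $\|\hat v-v\|_\infty\le C(\delta_k+p)$. Also $\|\hat v-v\|_1\le2\int K$. Hence (7) gives
$$\Theta(e)\ge\theta/2,\qquad\|\hat w-w\|_2\le C\sqrt{\delta_k+p}.$$
Lemma A.2 now gives $\|\mathcal D\|_F\le C$ and (10).

With independent entries, changing one entry alters the average rank by at most one. So (13) and (7) transfer the single-entry condition to the population, and Lemma A.2 again gives (10).

For $u\in L^2$, put $\mathcal H_u=\mathbb E[K'_u(e)\mathcal X]$. Since $\mathbb E[K'_u(\epsilon)\mathcal X]=0$,
$$\|\mathcal H_u\|_F\le C\|K''_u\|_\infty\|\mathcal D\|_F\le C\min(\|u\|_1,\|u\|_2)\|\mathcal D\|_F.\tag{19}$$
Set $\mathcal H=\mathcal H_{\hat w}=\mathcal H_w+\mathcal H_{\hat w-w}$. The first two bounds in (18) follow from (10) and (19). The third is (14) applied to a constant multiple of $K'_{\hat w}$. ∎

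**Lemma B.3.** *Let Assumptions 1–3 hold.*

(a) *Every subgradient $\mathcal G$ of $\rho_\lambda$ at $\mathcal B=\mathcal B^0+\mathcal D$ satisfies $-\langle\mathcal G,\mathcal D\rangle\le\lambda\sqrt r\|\mathcal D\|_F$.*

(b) *Fix a small $c_0>0$, and let the constants in (5) and in $n\ge Crdd_3$ be large enough in terms of $c_0$. On $\mathscr E$, every stationary $\mathcal B\in\mathscr B_\sigma$ has $\delta_k\le c_0$ for $k=\lceil\operatorname{rank}_a\mathcal B\rceil+r$.*

*Proof.* (a) Work in one Fourier slice, and let $P$ project onto the column space of $B^0$. By (4), $GB^*$ is positive semidefinite. Hence $\langle(I-P)G,D\rangle=\operatorname{tr}\{(I-P)GB^*\}\ge0$. Also $\|PG\|_F\le\lambda\sqrt r$. Average over the slices and apply the Cauchy–Schwarz inequality.

(b) Let $d_3N_1$ count the nonzero $s_{ij}(\mathcal B)$ at which $\rho'_\lambda\ge\lambda/2$, and let $d_3N_2$ count the other nonzero ones. Put $x_0=\lambda/\{2(1+\mu)\}$. On $[0,x_0]$ we have $\rho'_\lambda\ge\lambda/2$. So values of the second kind exceed $x_0$, and $\rho_\lambda(x_0)\ge\lambda^2/\{4(1+\mu)\}$.

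Let $k_0=\lfloor c_0^2n/(4dd_3)\rfloor\ge r$. If $\rho_\lambda(\mathcal B)\le\sigma^2$, then (5) gives
$$d_3^{-1}\#\{(i,j):s_{ij}(\mathcal B)>x_0\}\le4(1+\mu)\sigma^2/\lambda^2\le k_0.\tag{20}$$
If instead $\rho'_\lambda\ge\lambda/2$ everywhere, then $N_2=0$. In both cases $N_2\le k_0$.

Now choose $d_3N$ singular values of the first kind, closed under conjugation. Let $\mathcal V$ have the corresponding singular vectors and unit singular values. Then $\operatorname{rank}_a\mathcal V=\|\mathcal V\|_F^2=N$, and stationarity gives
$$\lambda\sqrt N/2\le\|L'_{n,\sigma}(\mathcal B)\|_{(N)}.\tag{21}$$
If $N_1\ge k_0$, we can choose $N\in[k_0/2,k_0]$. The right side of (21) is then at most $C\sigma$, by (3) and the second part of (14). This contradicts (5). Hence $N_1<k_0$ and $k\le3k_0$. ∎

## Appendix C. Proofs of the finite-sample results

We work on $\mathscr E$ throughout.

**Proof of Theorem 1.** Take $\theta=\theta_\alpha$ and $k=2\bar r$, and put $\mathcal D_t=\mathcal B_t-\mathcal B^0$. By independence and Chebyshev's inequality, the population residual lies within $\varsigma+C\|\mathcal D_t\|_F$ of $a_0$ with probability at least $3\alpha/4$. So (13) gives
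$$q_t\le\varsigma+C\|\mathcal D_t\|_F.\tag{22}$$
By Lemma A.1(d), $\Theta_{n,\sigma}(\mathcal B_t)\ge\theta$ for every positive $\sigma\ge q_t/b$. If $q_t=0$, Lemma B.2 therefore gives $\mathcal D_t=0$. Otherwise (18) holds with $\sigma=\sigma_t$, and for $\eta\le c$,
$$\|\mathcal D_t-\eta\mathcal H\|_F\le(1-\eta\kappa/2)\|\mathcal D_t\|_F.$$

Let $\bar{\mathcal B}$ be the truncation of $\mathcal Z_t$ to tubal rank $\bar r$, and put $\bar{\mathcal D}=\bar{\mathcal B}-\mathcal B^0$. We claim that
$$\langle\bar{\mathcal D},\bar{\mathcal B}-\mathcal Z_t\rangle\le\sqrt{r/(\bar r-r)}\,\|\bar{\mathcal D}\|_F^2\le(\eta\kappa/8)\|\bar{\mathcal D}\|_F^2.$$
This is trivial if $\bar r\ge d$. Otherwise work in one slice. Let $s$ be the $\bar r$-th singular value of $Z$, and let $Q$ project onto the orthogonal complement of the column space of $\bar B$. The matrix $Q\bar D=-QB^0$ has rank at most $r$, so
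$$\langle\bar D,\bar B-Z\rangle=\langle Q\bar D,\bar B-Z\rangle\le s\sqrt r\|\bar D\|_F.$$
The Eckart–Young theorem gives $\|\bar D\|_F\ge s\sqrt{\bar r-r}$, and the claim follows.

Now expand
$$\|\bar{\mathcal D}\|_F^2=\langle\bar{\mathcal D},\bar{\mathcal B}-\mathcal Z_t\rangle+\langle\bar{\mathcal D},\mathcal D_t-\eta\mathcal H-\eta\mathcal R\rangle.$$
Together with $\|\mathcal B_{t+1}-\bar{\mathcal B}\|_F\le\eta\lambda_t\sqrt{\bar r}$, this yields
$$\|\mathcal D_{t+1}\|_F\le(1-3\eta\kappa/8)\|\mathcal D_t\|_F+C\eta\sigma_t(\delta_k+\zeta).$$
By (22), the right side is at most $(1-\eta\kappa/4)\|\mathcal D_t\|_F+C\eta\varsigma(\delta_k+\zeta)$ when $\delta_k+\zeta$ is small. Iterating proves the theorem. ∎

**Proof of Theorem 2.** Let $\mathcal D=\hat{\mathcal B}-\mathcal B^0$, and take $k,N_1,N_2,x_0$ from Lemma B.3 and its proof. That lemma allows us to apply Lemma B.2. Put $E=\lambda\sqrt r+\sigma\delta_k+\sigma\zeta$. Stationarity, (18) and Lemma B.3(a) give
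$$\kappa\|\mathcal D\|_F^2\le\langle-\mathcal G-\mathcal R,\mathcal D\rangle\le CE\|\mathcal D\|_F.$$
Thus $\|\mathcal D\|_F\le CE$. Without a penalty, the same calculation with $k=d$ and $\mathcal G=0$ finishes the proof.

With a penalty, it remains to bound $\sigma\delta_k$. By (21) and (18), $\lambda\sqrt{N_1}\le CE$. The Eckart–Young theorem in each slice gives $(N_2-r)x_0^2\le\|\mathcal D\|_F^2$, so $\lambda\sqrt{N_2}\le C(1+\mu)E$. Let $C_1$ be the constant in (5). Since $k\le N_1+N_2+2r$,
$$C_1(1+\mu)\sigma\delta_k\le\lambda\sqrt k\le C(1+\mu)E,$$
where $C$ does not depend on $C_1$. For $C_1\ge2C$ we get $\sigma\delta_k\le E/2$, and so $E\le2(\lambda\sqrt r+\sigma\zeta)$. ∎

**Proof of Theorem 3.** We use the matrix deviation inequality (Liaw et al., 2017). For a standard Gaussian matrix $A$ with $n$ rows and a bounded set $S$ containing zero, with probability at least $1-2e^{-u^2}$,
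$$\sup_{x\in S}\big|\|Ax\|-\sqrt n\|x\|\big|\le C\{\operatorname{width}(S)+u\operatorname{radius}(S)\}.$$
The net in Lemma B.1 bounds the relevant Gaussian width by $C\sqrt{kdd_3}$. So we may add to $\mathscr E$ the bound
$$n^{-1}\sum_i\xi_i^2\le\mathbb E\xi^2+C\delta_k.\tag{23}$$
This is the only use of Gaussianity beyond Assumptions 3 and 4.

*Uniqueness.* Take $\sigma=1$, and let $\mathcal B_1\ne\mathcal B_2$ be stationary points in $\mathscr B_\sigma$. Fix a small $\gamma>0$. By Theorem 2 and Lemma B.3, we can choose the constants so that both points are within $\gamma$ of $\mathcal B^0$ and $\delta_k+\zeta\le\gamma$. Here $k$ bounds the average rank of every linear combination of $\mathcal B^0,\mathcal B_1,\mathcal B_2$.

Write $\mathcal B_1-\mathcal B_2=s\mathcal V$ with $s>0$ and $\|\mathcal V\|_F=1$. Let $w_1,w_2$ be the two empirical maximizers, and let $e_i^t$ be the residuals of $\mathcal B_2+ts\mathcal V$. By (3),
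$$\langle L'_{n,1}(\mathcal B_1)-L'_{n,1}(\mathcal B_2),\mathcal V\rangle=-s\int_0^1\frac1n\sum_iK''_{w_1}(e_i^t)\xi_i^2\,dt+\int(w_1-w_2)u,\tag{24}$$
where $u(a)=n^{-1}\sum_iK'(e_i^0-a)\xi_i$.

Take $H=\gamma^{-1/2}$. By (23) and (15),
$$n^{-1}\sum_i(\xi_i^2-H)_+\le\mathbb E(\xi^2-H)_++CH\gamma\le C\sqrt\gamma.$$
Using (15) again, the Lipschitz continuity of $K''$, and independence, we obtain
$$\frac1n\sum_iK''_{w_1}(e_i^t)\xi_i^2=\mathbb EK''_{w_1}(\epsilon)\,\mathbb E\xi^2+O(\sqrt\gamma).$$
By (13), $\mathbb EK''_{w_1}(\epsilon)=n^{-1}\sum_iK''_{w_1}(e_i^1)+O(\gamma)$. Lemma A.1(c), applied to the empirical law, shows that this average is at most $-c$. So the first term of (24) is at least $(c-C\sqrt\gamma)s$.

For the second term, (14) and the argument for (19) give $\|u\|_\infty\le C\gamma$ and $\|u\|_1\le C$. Hence $\|u\|_2\le C\sqrt\gamma$. By (7) and (14),
$$\|w_1-w_2\|_2\le T^{-1}\|K'\|_2\,s\,n^{-1}\sum_i|\xi_i|\le Cs.$$
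Thus (24) is at least $cs/2$ when $\gamma$ is small. But stationarity and the convexity of $\rho_\lambda+\mu\|\cdot\|_F^2/2$ bound (24) above by $\mu s$. This is a contradiction when $\mu<c/2$.

*Compactness.* For $\mathcal B\in\mathscr S_\sigma$, let $\mathcal B^\flat$ retain the singular values above $x_0$. Without a penalty, take $\mathcal B^\flat=\mathcal B$. By (20), Lemma B.1 applies to $\mathcal B^\flat-\mathcal B^0$. Also $\|\mathcal B-\mathcal B^\flat\|_F$ is bounded uniformly over $\mathscr S_\sigma$.

Since $\Theta_{n,\sigma}(\mathcal B)\ge\theta$, a fraction $\theta/2$ of the residuals of $\mathcal B$ lie in an interval of length $C\sigma$. The corresponding residuals of $\mathcal B^\flat$ lie in an interval of some length $R$, which may depend on the data but not on $\mathcal B$. By (13), the population residual of $\mathcal B^\flat$ gives this interval mass at least $\theta/4$. Lemmas A.1(d) and A.2, at scale $R/b$, then give $\|\mathcal B^\flat-\mathcal B^0\|_F\le CR$.

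Hence the closed set $\mathscr S_\sigma$ is bounded. If it is nonempty, global minimizers exist and lie in it. They are stationary, so there is exactly one. ∎

**Proof of Theorem 5.** Take $\sigma=1$ and put $\mathcal D=\hat{\mathcal B}-\mathcal B^0$. With its optimal intercept held fixed, $\hat{\mathcal B}$ is a local minimizer of a smooth loss plus $\rho_\lambda$. The proof of Lemma B.3(b) applies to that loss, so $\delta_k$ is as small as we wish. Writing $W=\langle\mathcal X,\mathcal D\rangle$, we get $\Theta(\epsilon-W)\ge\theta/2$ from (13). Remark 1 and Lemma A.2, used with a small auxiliary value of $T$, give $\|\mathcal D\|_F\le C$.

Suppose that $\|\mathcal D\|_F>\gamma$, and set $t=1-\gamma/\|\mathcal D\|_F$. The variable $V_t$ is infinitely divisible (Sato, 1999, Proposition 15.5). It is centered, its variance is at least $\gamma^2/M^2$, and its fourth moment is at most $\mathbb EW^4\le C$.

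Let $v=v_{\epsilon-tW}$. This function is Lipschitz and has integral $\int K$. Hence $S=\{v>\theta/4\}$ is covered by at most $C$ unit intervals. We claim that
$$\mathbb P(a+V_t\notin S)\ge c_\gamma\quad\text{for all }a,$$
with $c_\gamma>0$ uniform over all variables and sets with these properties. If not, take a sequence along which the probability tends to zero. Pass to a subsequence along which the laws converge and each covering interval converges or escapes to infinity. The limit law is infinitely divisible, has positive variance and has bounded support. This is impossible (Sato, 1999, Corollary 24.4).

Since $v_{\epsilon-W}(a)=\mathbb Ev(a+V_t)$ and $\max v\ge\theta/2$, the claim gives
$$\Theta(\epsilon-tW)\ge\Theta(\epsilon-W)+c_\gamma\theta/4.$$
Integrating Lemma B.3(a) along the ray gives $\rho_\lambda(\mathcal B^0+t\mathcal D)\le\rho_\lambda(\hat{\mathcal B})+\gamma\lambda\sqrt r$. By (13) and (7),
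$$F(\mathcal B^0+t\mathcal D)\le F(\hat{\mathcal B})-c_\gamma\theta/4+C(\delta_k+p)+\gamma\lambda\sqrt r<F(\hat{\mathcal B}).$$
This point is at distance $\gamma$ from $\hat{\mathcal B}$, a contradiction. ∎

**Proof of Corollary 1.** Take $r=d$, no penalty, and $\theta=2^{-3/2}\beta$. For $\sigma>0$ we have $\{S_n\le\sigma\}=\{\Theta_{n,\sigma}\ge\theta\}$. These sets are closed, and Lemma B.2 gives $\|\mathcal B-\mathcal B^0\|_F\le CS_n(\mathcal B)$. So $S_n$ has a minimizer, and it can vanish only at $\mathcal B^0$.

Suppose that $S_n(\mathcal B)=\sigma>0$. The residuals are not all equal, so $\partial_\sigma\Theta_{n,\sigma}(\mathcal B)>0$. By the implicit function theorem, $S_n$ is differentiable at $\mathcal B$, and its gradient is a positive multiple of $L'_{n,\sigma}(\mathcal B)$.

If this gradient vanishes, Theorem 3 shows that $\mathcal B$ is the unique minimizer of $L_{n,\sigma}$. Every other point then has $\Theta_{n,\sigma}<\theta$, and hence $S_n>\sigma$. This proves the uniqueness statements. The error bound is trivial if $S_n(\hat{\mathcal B})=0$. Otherwise it follows from Theorem 2 with $\sigma=S_n(\hat{\mathcal B})\le S_n(\mathcal B^0)$. ∎
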